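# Scheduling Intervention in Algorithmic Markets: A Sharp Limit on Stable Demand Steering

Claude

*Autonomous unpublished manuscript*

A platform can reduce cooperation between learning sellers by steering demand. Xie, Caldentey, and Haugh (2026) showed that a constant intervention destabilizes learning once it pushes cooperation below a critical level $a_c$. We ask whether an intervention that keeps varying can do better. We use their two-seller fluid model, with the intervention capped so that its fixed points stay above the exploration floor. First, under standard Q-learning, the mean $m$ and variance $\sigma^2$ of cooperation along any stable, symmetric, interior trajectory satisfy $\sigma^2\le(m-a_c)(a_+-m)$ for an explicit $a_+>1/2$, whatever the predetermined schedule. Hence $m\ge a_c$. Within the range of levels that constant interventions generate, this is the only restriction, up to closure. Second, a platform that reacts to the difference between the sellers can go below $a_c$, but only by creating volatility. From any asymmetric start, every policy obeys $m\ge a_c-\chi\sigma-O(\sigma^2)$, and an anonymous rule attains the explicit constant $\chi$ whenever it is nonzero. Third, the barrier is specific to standard Q-learning. If update rates are any other positive power of action frequencies, a stable periodic schedule achieves $m<a_c$ in an open set of markets.

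## 1. Introduction

Online marketplaces influence their sellers through rankings and featured offers. When the sellers are learning algorithms, these tools change both the payoffs and the process by which payoffs are learned. A rule that lowers prices in equilibrium may therefore keep the market from reaching that equilibrium.

Xie, Caldentey, and Haugh (2026), henceforth XCH, make this tension precise for two value-based learners in a Prisoner's Dilemma. Raising the intervention level lowers equilibrium cooperation until a Hopf threshold is reached. Past it, the sellers begin to oscillate against each other. XCH study how quickly a platform may approach the threshold, and note that a slower rollout cannot stabilize a target beyond it.

A platform, however, need not settle at any target. It could alternate strong and weak steering indefinitely, or apply short pulses. Forcing of this kind stabilizes many unstable systems, the inverted pendulum being the familiar example. Does the Hopf threshold limit demand steering itself, or only constant demand steering?

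We show that the answer depends on what the platform observes and on how the sellers learn. The key is an exact identity for standard Q-learning. Along a symmetric interior trajectory, the cumulative expansion of small differences between the sellers depends, up to endpoint terms, only on the time spent at each cooperation level. The order of the visits and the speed of travel cancel. The expansion rate is a convex quadratic in the level, so varying the intervention on a timetable can only use up stability.

The identity leaves two ways past the threshold. A platform can time its intervention to the sellers' disagreement, and we find the exact first-order cost of doing so. Alternatively, the sellers may use a nonstandard update rule, for which the cancellation fails.

Section 2 discusses related work, Section 3 sets out the model, and Section 4 outlines the argument. Sections 5 and 6 treat predetermined and reactive interventions. Section 7 treats other update rules, and Section 8 concludes. All proofs are in Appendix A.

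## 2. Related Literature

Calvano et al. (2020) show that Q-learning can sustain high prices, and Johnson et al. (2023) study demand steering as a remedy. Banchio and Mantegazza (2024) trace cooperation among memoryless learners to unequal update rates. Goll et al. (2025) show that unequal update rates also generate oscillations. XCH is the closest work and supplies our model and static benchmark. Its guarantees for time-varying policies concern monotone paths near the threshold and on its stable side. Our bounds allow arbitrary measurable schedules on both sides.

Zhang et al. (2024) steer no-regret learners using payments tailored to each player, whereas our platform has one anonymous, budget-balanced instrument. Omelchenko (2026) shows that periodic deployment of strategy revisions shifts a stability boundary in a replicator–mutator model. There the periodicity belongs to the agents' own updating.

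Several of our methods come from control theory. The role of the trace in open-loop stabilization is classical in vibrational control (Meerkov 1980). Tuning a phase of rotation to obtain stability is familiar from work on Brockett's problem (Leonov 2002). Our reactive rule combines bifurcation control (Abed and Fu 1986) with the idea of parametric feedback cooling (Gieseler et al. 2012). We also use a change of variables of the kind introduced by Goh (1966), and adapt an instability argument of Henry (1981).

In our setting the intervention moves the trajectory itself, so there is no fixed trace to appeal to. Our contribution is the identity that nevertheless determines its average, together with the sharp limits on steering that follow.

## 3. Model Setup

### 3.1. Learning Dynamics

The stage payoffs satisfy $T>R>P>S>0$. An intervention of level $\delta$ transfers $\delta$ from a cooperating seller to a defecting rival. The sellers cooperate with probabilities $x$ and $y$. With time measured in units of the inverse learning rate, seller 1's Q-values obey
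$$
\begin{aligned}
\dot Q^1_C&=x^\theta e_C, & e_C&=yR+(1-y)(S-\delta)+\gamma\max\{Q^1_C,Q^1_D\}-Q^1_C,\\
\dot Q^1_D&=(1-x)^\theta e_D, & e_D&=y(T+\delta)+(1-y)P+\gamma\max\{Q^1_C,Q^1_D\}-Q^1_D.
\end{aligned}\tag{1}
$$
Here $x$ is $\frac12+\tau(Q^1_C-Q^1_D)$ truncated to $[\epsilon,1-\epsilon]$, with $\tau>0$, $\epsilon\in(0,\frac12)$, $\gamma\in[0,1)$ and $\theta>0$. Seller 2 is symmetric. The case $\theta=1$ is *standard Q-learning*, in which each action is updated as often as it is played.

A state is *regular* if $x,y\in(\epsilon,\frac12)$. We write
$$
\beta=1-\gamma,\qquad A=R-T-S+P,\qquad k=A\tau,\qquad \kappa=1-k.
$$

### 3.2. The Constant-Intervention Benchmark

The constant level whose symmetric fixed point has cooperation $a$ is
$$
\delta^*(a)=Aa+S-P-(a-\tfrac12)/\tau .
$$
Its inverse is denoted $a^*(\delta)$. Define
$$
H_\theta(a)=\big(D(a)-\beta\big)(1-a)^\theta-\big(D(a)+1+k\big)a^\theta,
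\qquad D(a)=\tau\big(T-P+\delta^*(a)\big).
$$

**Assumption 1** *We have $|k|<1$. Interventions lie in $[0,\bar\delta]$, where $\bar\delta\le S$ and $a^*(\bar\delta)>\epsilon$. The function $H_\theta$ has a zero $a_c$ in the interior of $I=[a^*(\bar\delta),a^*(0)]$.*

This assumption is maintained throughout. The cap keeps us in the interior regime that XCH analyze. It excludes interventions strong enough to pin the fixed point at the exploration floor $\epsilon$.

We use the following facts from XCH (Theorem 1 and its proof). At the fixed point with cooperation $a\in I$, the Jacobian splits into two $2\times2$ blocks.

- The *symmetric block* has eigenvalues with negative real parts.
- The *disagreement block*, which governs $Q^1-Q^2$, has trace $H_\theta(a)$ and determinant $\beta(1+k)a^\theta(1-a)^\theta$.

The ratio $(D-\beta)(1-a)^\theta/[(D+1+k)a^\theta]$ is strictly decreasing on $I$ wherever it is positive. Fixed points are therefore stable above $a_c$ and unstable below it. At $a_c$ the disagreement block has eigenvalues $\pm i\omega$ with $\omega>0$.

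### 3.3. Schedules, Stability, and Long-Run Cooperation

A *schedule* is any measurable function $\delta:[0,\infty)\to[0,\bar\delta]$.

**Definition 1** *A* plan *is a schedule together with a solution of (1) on which $Q^1=Q^2$ and cooperation stays in a compact subset of $(\epsilon,\frac12)$. The plan is* stable *if, for each $\rho>0$, there is $\eta>0$ such that any perturbation of the four Q-values of size at most $\eta$, applied at any time, remains of size at most $\rho$ thereafter.*

This is uniform Lyapunov stability, with the schedule held fixed. Under mild conditions, staying in the interior is automatic.

**Lemma 1 (Every schedule yields a plan)** *Suppose $\theta=1$, $S+T\ge2P$, and $2\epsilon\le1-\gamma$. Then every schedule, started from the fixed point associated with any $a\in I$, defines a plan.*

For any solution, symmetric or not, consider the cooperation probability of a randomly chosen seller at a uniformly random time in $[0,t]$. A *long-run distribution* is a weak limit of its law along a sequence $t_n\to\infty$. We denote the mean by $m$ and the standard deviation by $\sigma$. On a plan, $m/\epsilon$ is the time average of XCH's collusion measure.

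## 4. Roadmap of Analysis and Main Results

Section 5 computes the trace of the disagreement block along an arbitrary plan (Proposition 1). For $\theta=1$, the result characterizes the long-run distributions of stable plans (Theorem 1).

The trace controls the expansion of area, so it forces some disagreement to grow but allows another to shrink. A platform that observes the disagreement can exploit this freedom. Section 6 determines by how much (Theorem 2).

For $\theta\ne1$, the trace contains a further term that depends on the loop traced by the Q-values. Section 7 uses this term, and the curvature of $H_\theta$, to construct stable plans beyond the threshold (Theorem 3).

## 5. Predetermined Schedules

### 5.1. The Expansion of Disagreement

The linearization of (1) along a plan again splits into a symmetric block and a disagreement block $\mathbf J_t$. Put $z=\tau Q_D$ and $s=\tau(Q_C+Q_D)$.

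**Proposition 1 (Trace identity)** *Along every plan, for almost every $t$,*
$$
\operatorname{Tr}\mathbf J_t=H_\theta(x_t)+G_\theta(x_t)\dot z_t+\frac{d}{dt}f_\theta(x_t),
\qquad
G_\theta(x)=\frac{\theta}{x(1-x)}-\frac{\big((1-x)^\theta-x^\theta\big)^2}{x^\theta(1-x)^\theta},\tag{2}
$$
*where $f_\theta$ is smooth on $(0,1)$. For $\theta=1$ we have $G_1\equiv4$, and*
$$
\operatorname{Tr}\mathbf J_t=H_1(x_t)+2\dot s_t .\tag{3}
$$

Neither the intervention nor its speed appears in (3), and the last term has a bounded integral. The static stability margin thus governs the long-run average exactly, even far from equilibrium.

### 5.2. A Mean–Variance Law

Write $H=H_1$. This is a quadratic with leading coefficient $2\kappa>0$, and $H(\frac12)=-(1+k+\beta)/2<0$. Hence
$$
H(a)=2\kappa(a-a_c)(a-a_+),\qquad a_+>\tfrac12 .
$$

**Theorem 1 (The limit of predetermined steering)** *Suppose $\theta=1$ and Assumption 1 holds.*

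(a) *Every long-run distribution of a stable plan satisfies*
$$
\sigma^2\le(m-a_c)(a_+-m).\tag{4}
$$
*In particular $m\ge a_c$, and the inequality is strict if $\sigma>0$.*

(b) *Every probability distribution on $I$ that satisfies (4) is a weak limit of long-run distributions of exponentially stable periodic plans.*

Inequality (4) confines $(m,\sigma)$ to the half-disc with diameter $[a_c,a_+]$. Part (b) shows that a platform can spend a substantial share of time at unstable levels. Part (a) shows that the time it must then spend at stable levels more than cancels the gain.

**Example 1** *The baseline market of XCH has $(T,R,P,S)=(3.1,2.1,2,1.8)$, $\gamma=0.6$, $\tau=0.5$ and $\epsilon=0.01$. Take $\bar\delta=0.7$. Lemma 1 applies, and $H(a)=2.8a^2-3.5a+0.55$, so $a_c\approx0.184$ and $a_+\approx1.066$. A stable plan can spend about $39\%$ of its time at cooperation $0.1$ and nearly all the rest at $0.25$. No stable plan has an average below $a_c$.*

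## 6. Reactive Intervention

Let $\theta=1$, and now allow the sellers to differ. Use the coordinates
$$
\begin{gathered}
a=\tfrac12+\tfrac\tau2\sum_i(Q^i_C-Q^i_D),\qquad s=\tfrac\tau2\sum_i(Q^i_C+Q^i_D),\\
h=\tau(Q^1_C-Q^1_D-Q^2_C+Q^2_D),\qquad u=\tau(Q^1_D-Q^2_D).
\end{gathered}
$$
At regular states, $a=(x+y)/2$ and $h=x-y$. The disagreement $\mathbf v=(h,u)^\top$ then satisfies the exact equation $\dot{\mathbf v}=\mathbf M(a,s,\delta)\mathbf v$, where
$$
\mathbf M=\begin{pmatrix}
\tau(S+T)+\frac12-2a-\beta(s-a+\frac12)&\beta(1-2a)\\[2pt]
-\tau(T+\delta)+\frac\beta2(s-a+\frac12)&-\beta(1-a)
\end{pmatrix}.\tag{5}
$$

One constant measures how much the platform can gain from timing. At the critical fixed point, let $\mathbf l$ and $\mathbf r$ be left and right eigenvectors of $\mathbf M$ for the eigenvalue $i\omega$, with $\mathbf l\mathbf r=1$. Put
$$
\hat s=\frac{D(a_c)-\kappa a_c+\beta/2}{\beta/2+2i\omega},\qquad
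\tau\hat\delta=-\kappa-\frac{i\omega\,\big(1+(1-2a_c)\hat s\big)}{a_c(1-a_c)} .
$$
These are the complex amplitudes of $s$ and $\delta$ that accompany, to first order, a unit oscillation of $a$ at frequency $2\omega$. Define
$$
\mathbf B=\partial_a\mathbf M+\hat s\,\partial_s\mathbf M+\hat\delta\,\partial_\delta\mathbf M,\qquad
b=\mathbf l\,\mathbf B\,\bar{\mathbf r},\qquad
\chi=\frac{\sqrt2\,|b|}{|H'(a_c)|}.\tag{6}
$$

**Theorem 2 (The volatility cost of passing the threshold)** *Suppose $\theta=1$ and Assumption 1 holds.*

(a) *There is a constant $C$, depending only on the market, with the following property. For every schedule and every solution with $Q^1(0)\ne Q^2(0)$, every long-run distribution satisfies*
$$
m\ge a_c-\chi\sigma-C\sigma^2 .\tag{7}
$$

(b) *Suppose $\chi>0$. There is a constant $C'$ such that, for every $\rho>0$, some anonymous rule depending only on $x-y$ and its time derivative produces an exponentially attracting periodic orbit with*
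$$
0<\sigma<\rho,\qquad \max_t|x_t-y_t|<\rho,\qquad m\le a_c-\chi\sigma+C'\sigma^2 .
$$

Part (a) assumes neither stability nor interiority. The intervention path produced by any feedback policy is a schedule, so (7) also binds a platform that observes the entire state. It covers the large oscillations reported by XCH as well.

In part (b), the platform maintains a very small disagreement and uses it as a clock. It modulates the intervention at twice the frequency of that disagreement, in the phase that damps it. The damping is linear in the amplitude of the modulation, while the variance penalty behind (4) is quadratic.

**Example 2** *In the baseline market, $\omega\approx0.190$ and (6) gives $|b|\approx1.38$ and $\chi\approx0.79$. To first order, lowering average cooperation one percentage point below $a_c$ requires a standard deviation of about $1.27$ percentage points, and this suffices.*

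## 7. Other Update Rules

For $\theta\neq1$, the function $G_\theta$ is not constant and $H_\theta$ need not be convex. Let $n(x)=x^{1-\theta}+(1-x)^{1-\theta}$. For a frequency $\nu>0$, define
$$
\Gamma(\nu)=\tfrac12H_\theta''(a_c)+G_\theta'(a_c)\,
\frac{\nu^2\big[n(a_c)\big(D(a_c)-\kappa a_c\big)+\beta a_c^{1-\theta}\big]}{\beta^2+n(a_c)^2\nu^2}.\tag{8}
$$

**Theorem 3 (The barrier is specific to standard Q-learning)**

(a) *Suppose Assumption 1 holds, $\Gamma(\nu)<0$, and $2\omega/\nu$ is not an integer. Then some exponentially stable plan of period $2\pi/\nu$ has $m<a_c$.*

(b) *For every $\theta>0$ other than $1$, there is a nonempty open set of markets, satisfying Assumption 1, $S+T>2P$ and $2\epsilon<1-\gamma$, in which (a) applies. In these markets $\Gamma(\nu)<0$ for all large $\nu$ if $\theta<1$, and for all small $\nu$ if $\theta>1$.*

The constructions thus use fast pulses when $\theta<1$ and slow cycles when $\theta>1$. At $\theta=1$, formula (8) equals $2\kappa>0$ at every frequency, in agreement with Theorem 1.

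**Example 3** *In the baseline market with $\theta=\frac12$, we have $a_c\approx0.084$ and $\Gamma(\nu)\approx10.5-33.3\,\nu^2/(\nu^2+0.103)$. Periodic steering beats every stable constant intervention at each nonresonant frequency $\nu\ge0.23$.*

## 8. Conclusion

For standard Q-learning in this model, no predetermined schedule stably holds a symmetric interior market below the Hopf level on average. A reactive platform can do so when $\chi>0$, at a first-order cost in volatility that no policy improves on.

Our constructions give local stability in the fluid limit. We have not estimated their basins of attraction or their tolerance to noise. The reactive frontier far from $a_c$ remains open, as do the analogous questions for softmax choice and for more than two sellers.

## Appendix A: Proofs

**Preliminaries.** Whenever $\|Q\|_\infty$ exceeds $1+(T+\bar\delta)/\beta$, it decreases at rate at least $\beta\epsilon^\theta$. Every solution is therefore bounded and eventually stays in one fixed cube.

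At a symmetric regular state, the average payoff
$$
\pi(x)=P+(S+T-2P)x+Ax^2
$$
does not depend on $\delta$. Put $U(x)=\tau\pi(x)-x(x-\frac12)$, so that $U'(x)=D(x)-\kappa x$. The residuals in (1) satisfy
$$
\tau\big(xe_C+(1-x)e_D\big)=U(x)-\beta z,\qquad e_C-e_D=\delta^*(x)-\delta .
$$
These two relations determine $e_C$ and $e_D$. Since $\tau\dot Q_C=\dot z+\dot x$, a symmetric regular path solves (1) if and only if
$$
n(x)\dot z+x^{1-\theta}\dot x=U(x)-\beta z,\qquad
\tau\delta=\tau\delta^*(x)-\frac{\dot z+\dot x}{x^\theta}+\frac{\dot z}{(1-x)^\theta}.\tag{9}
$$
We may therefore prescribe $x_t$, solve the first equation for $z_t$, and read off the schedule from the second.

For $\theta=1$, put $W(x)=U(x)+\frac\beta2(x-\frac12)$. Since $s=2z+x-\frac12$, the equations become
$$
\dot s=W(x)-\tfrac\beta2s,\qquad
\dot x=2\tau x(1-x)\big(\delta^*(x)-\delta\big)-(1-2x)\dot s.\tag{10}
$$
The stationary value of $s$ at cooperation $x$ is $s^*(x)=2W(x)/\beta$.

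**Proof of Lemma 1.** The affine function $\pi'$ equals $S+T-2P\ge0$ at $0$ and $R-P>0$ at $\frac12$. So $\pi$ increases on $[0,\frac12]$, and
$$
W(\epsilon)=\tau\pi(\epsilon)-(\tfrac\beta2-\epsilon)(\tfrac12-\epsilon)\le\tau\pi(\tfrac12)=W(\tfrac12).
$$
Because $W''=-2\kappa<0$, it follows that $W\ge W(\epsilon)$ on $[\epsilon,\frac12]$.

As long as the path is regular, (10) gives $s\ge s^*(\epsilon)$, and hence $\dot s\le W(x)-W(\epsilon)$. It also gives $|\dot s|\le C$. Thus
$$
2\tau x(1-x)\big(\delta^*(x)-\bar\delta\big)-(1-2x)\big(W(x)-W(\epsilon)\big)\le\dot x\le2\tau x(1-x)\delta^*(x)+C(1-2x).
$$
The lower bound is positive at $x=\epsilon$, since $\delta^*(\epsilon)>\bar\delta$. The upper bound is negative at $x=\frac12$, since $\delta^*(\frac12)=(R-T+S-P)/2<0$. Therefore $x$ never leaves $[\epsilon+\eta,\frac12-\eta]$ for some $\eta>0$. ■

**Proof of Proposition 1.** Write $p=x^\theta$ and $q=(1-x)^\theta$. The disagreement block is the derivative of seller 1's drift in its own Q-values, minus the derivative in its rival's Q-values. Its diagonal entries are
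$$
-p+\theta\tau\frac{\dot Q_C}{x}-\tau p(R-S+\delta),\qquad
-\beta q+\theta\tau\frac{\dot Q_D}{1-x}+\tau q(T-P+\delta).
$$
Since $R-S=T-P+A$, their sum is
$$
H_\theta(x)+\tau(q-p)\big(\delta-\delta^*(x)\big)+\theta\Big(\frac{\dot z+\dot x}{x}+\frac{\dot z}{1-x}\Big).
$$
Substitute for $\delta-\delta^*(x)$ from (9). The coefficient of $\dot z$ becomes $G_\theta(x)$, and that of $\dot x$ becomes $f_\theta'(x):=\theta/x-(q-p)/p$. For $\theta=1$ these coefficients are $4$ and $2$, and $4\dot z+2\dot x=2\dot s$. ■

**Proof of Theorem 1.** For any distribution $\mu$,
$$
\int H\,d\mu=2\kappa\big[\sigma^2-(m-a_c)(a_+-m)\big].
$$
So (4) is equivalent to $\int H\,d\mu\le0$.

*Part (a).* Suppose a long-run distribution has $\int H\,d\mu>0$. Let $\Phi(t,t_0)$ be the linearized flow along the plan, and let $N(t)=\sup_{t_0\ge0}\|\Phi(t_0+t,t_0)\|$. The function $N$ is continuous and submultiplicative, so
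$$
\Lambda=\lim_{t\to\infty}t^{-1}\log N(t)
$$
exists. By (3) and Liouville's formula, the determinant of the disagreement flow grows exponentially along $t_n$. Hence $\Lambda>0$.

We now pass to nonlinear instability. We have $N(t)\le Ce^{5\Lambda t/4}$ and $N(t)e^{-3\Lambda t/4}\to\infty$. The second fact gives arbitrarily large $K$ such that
$$
N(t)\le N(K)e^{-3\Lambda(K-t)/4}\qquad\text{for }0\le t\le K.
$$
Choose $t_0$ and a unit vector $\mathbf e$ with $|\Phi(t_0+K,t_0)\mathbf e|\ge N(K)/2$. Perturb the state at time $t_0$ by $c\,\mathbf e/N(K)$, where $c>0$ is small and independent of $K$. Let $\mathbf w(t)$ be the deviation at time $t_0+t$.

The linear part of $\mathbf w(t)$ has size at most $ce^{-3\Lambda(K-t)/4}$. The drift has bounded second derivatives in a fixed tube around the plan. So, as long as $|\mathbf w(t)|\le2ce^{-3\Lambda(K-t)/4}$, variation of constants bounds the remainder by
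$$
C\int_0^te^{5\Lambda(t-t')/4}c^2e^{-3\Lambda(K-t')/2}\,dt'\le C'c^2e^{-3\Lambda(K-t)/2}.
$$
If $C'c\le\frac14$, the assumed bound persists up to $t=K$, and $|\mathbf w(K)|\ge c/4$. The initial perturbation tends to zero as $K\to\infty$, so the plan is not stable.

*Part (b).* Since $H<0$ on $I$ to the right of $a_c$, the given distribution is a weak limit of distributions with masses $p_j$ at finitely many interior points $a_j$ of $I$ and with $\sum_jp_jH(a_j)<0$. It suffices to approximate one of these.

Choose $a_0$ near $a_c$ such that $W'(a_0)\ne0$ and the disagreement block $\mathbf J_0$ at $a_0$ has eigenvalues $\lambda_0\pm i\omega_0$ with $\omega_0>0$. This is possible because $W'$ has only one zero. Starting at $(a_0,s^*(a_0))$, we prescribe $x$ in three steps and determine $s$ and $\delta$ from (10).

*Step 1: the tour.* Visit each $a_j$, stay there for time $Kp_j$, and return to $a_0$. Travel between levels at speed $\eta$. The difference $\zeta=s-s^*(x)$ obeys $\dot\zeta=-\frac\beta2\zeta-(s^*)'(x)\dot x$. Thus $\zeta$ and $\dot s$ are $O(\eta)$, uniformly in $K$.

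*Step 2: closing the loop.* For one unit of time, set $x=a_0+c\sin^2(\pi t)$. The derivative of the terminal value of $s$ with respect to $c$, at $c=0$, is
$$
W'(a_0)\int_0^1e^{-\beta(1-t)/2}\sin^2(\pi t)\,dt\ne0 .
$$
So some $c=O(\eta)$ returns the state exactly to $(a_0,s^*(a_0))$.

*Step 3: the pause.* Remain at this fixed point for a time $t_*\in[0,\pi/\omega_0]$, and then repeat the cycle. Let $\Phi_0$ be the disagreement flow over Steps 1 and 2. Since $e^{\pi\mathbf J_0/\omega_0}$ is a negative multiple of the identity, we can choose $t_*$ with $\operatorname{Tr}(e^{t_*\mathbf J_0}\Phi_0)=0$.

Throughout the cycle, $\delta=\delta^*(x)+O(\eta)$, so the schedule is admissible for small $\eta$. The symmetric block is within $O(\eta)$ of its value $\mathbf N(x)$ at the fixed point with cooperation $x$. Let $\mathbf P(x)$ be the positive definite solution of $\mathbf N^\top\mathbf P+\mathbf P\mathbf N=-\mathbf I$. Since $\dot x=O(\eta)$, the quadratic form $\mathbf P(x_t)$ decays exponentially along the symmetric linearization. Fix $\eta$ small enough for both conclusions.

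The disagreement monodromy has trace zero. By (3), its determinant is
$$
d=\exp\Big(K\sum_jp_jH(a_j)+O(1)\Big),
$$
with the $O(1)$ term bounded in $K$. Its eigenvalues $\pm i\sqrt d$ therefore lie inside the unit circle for large $K$. All four Floquet multipliers are then stable, so the plan is exponentially stable. As $K\to\infty$, its long-run distribution converges to the prescribed one. ■

**Proof of Theorem 2.** At regular states, with $z_i=\tau Q^i_D$, equations (1) read
$$
\begin{aligned}
\dot x&=\tau\big[xyR+x(1-y)(S-\delta)-(1-x)y(T+\delta)-(1-x)(1-y)P\big]+\beta(1-2x)z_1-x(x-\tfrac12),\\
\dot z_1&=\tau(1-x)\big[y(T+\delta)+(1-y)P\big]-\beta(1-x)z_1 .
\end{aligned}
$$
Subtracting seller 2's equations gives (5). The drift is quadratic, so averaging over the sellers gives (10) for $(a,s)$, up to quadratic forms in $\mathbf v$.

*Part (a).* We may assume that $m\le a_c$ and that $\sigma$ is small, since otherwise (7) holds for large $C$. Restart time once the solution is in the fixed cube. By uniqueness of solutions, $\mathbf v$ never vanishes.

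Write $\langle\cdot\rangle$ for limits of time averages along $t_n$, passing to a subsequence so that those used below exist. Derivatives of bounded quantities have average zero. All implied constants depend only on the market.

*Step 1: localization.* We have $\langle xe_C\rangle=\langle(1-x)e_D\rangle=0$ and $\langle|x-m|\rangle=O(\sigma)$. Hence $\langle e_C\rangle$ and $\langle e_D\rangle$ are $O(\sigma)$. Moreover,
$$
e_C-e_D=Ay+S-P-\delta-(Q^1_C-Q^1_D).
$$
The inequality $\tau(Q^1_C-Q^1_D)\le x-\frac12$ holds unless $x=1-\epsilon$, which occupies a fraction $O(\sigma^2)$ of time. Averaging gives $\delta^*(m)\le\bar\delta+O(\sigma)$. Thus $m$ lies in a fixed compact subinterval of $(\epsilon,\frac12)$.

Put
$$
\xi=a-m,\qquad \zeta=s-s^*(m),\qquad \mathcal E=\xi^2+\zeta^2+|\mathbf v|^2,\qquad \Xi=(x-m)^2+(y-m)^2 .
$$
At states that are not regular, both $\mathcal E$ and $\Xi$ are bounded below by a positive constant. The following estimates, immediate at regular states, therefore hold everywhere:
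$$
|\xi|+|h|=O(\sqrt\Xi),\qquad \dot u=-\beta(1-m)u+O(\sqrt\Xi),\qquad \dot\zeta=-\tfrac\beta2\zeta+O(\sqrt\Xi+|u|).
$$
Multiply the last two by $u$ and $\zeta$, respectively, and average. Since $\langle\Xi\rangle=2\sigma^2$, we obtain $\langle\mathcal E\rangle=O(\sigma^2)$. We also have, everywhere,
$$
\dot\zeta=W'(m)\xi-\tfrac\beta2\zeta+O(\mathcal E),\qquad \xi=\xi_0+O(\mathcal E),\tag{11}
$$
where $\xi_0=(x+y)/2-m$ satisfies $\langle\xi_0\rangle=0$ and $\langle\xi_0^2\rangle\le\sigma^2$. In particular, $\langle\xi\rangle$ and $\langle\zeta\rangle$ are $O(\sigma^2)$.

*Step 2: eliminating the intervention.* The schedule may oscillate rapidly with large amplitude, so we cannot expand in $\delta$. Instead, take a smooth $\ell$ with $\ell(m)=0$ and $\ell'(a)=1/(2a(1-a))$ on $[\epsilon,\frac12]$. Set
$$
\mathbf E=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad \mathbf L=\mathbf I-\ell(a)\mathbf E,\qquad \mathbf w=\mathbf L\mathbf v .
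$$
At regular states, $\dot{\mathbf w}=\mathbf L(\mathbf M-\ell'(a)\dot a\,\mathbf E)\mathbf L^{-1}\mathbf w$. By (10),
$$
\tau\delta+\ell'(a)\dot a=\tau\tilde\delta(a,s)+O(|\mathbf v|^2),
$$
where
$$
\tau\tilde\delta(a,s):=\tau\delta^*(a)-(1-2a)\ell'(a)\big(W(a)-\tfrac\beta2s\big).
$$
Since $\partial_\delta\mathbf M=-\tau\mathbf E$, the coefficient matrix is $\mathbf L\mathbf M(a,s,\tilde\delta)\mathbf L^{-1}+O(|\mathbf v|^2)$. Its main term no longer contains $\delta$. Expanding at $(m,s^*(m))$ gives
$$
\dot{\mathbf w}=(\mathbf J+\xi\mathbf B_1+\zeta\mathbf B_2)\mathbf w+O(\mathcal E|\mathbf w|),\tag{12}
$$
where $\mathbf J=\mathbf M(m,s^*(m),\delta^*(m))$ and
$$
\mathbf B_1=\partial_a\mathbf M+(\partial_a\tilde\delta)\,\partial_\delta\mathbf M-\ell'(m)(\mathbf{EJ}-\mathbf{JE}),\qquad
\mathbf B_2=\partial_s\mathbf M+(\partial_s\tilde\delta)\,\partial_\delta\mathbf M .
$$
Equation (12) also holds at states that are not regular, because the Lipschitz property and symmetry give $|\dot{\mathbf w}|\le C|\mathbf w|$.

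The matrix $\mathbf J$ has trace $H(m)$ and determinant $\beta(1+k)m(1-m)>0$. Suppose $m$ is bounded away from $a_c$. Then both eigenvalues have real parts bounded below by a positive constant. With $\mathbf J^\top\mathbf P+\mathbf P\mathbf J=\mathbf I$, we get
$$
\frac d{dt}\log(\mathbf w^\top\mathbf P\mathbf w)\ge c-C\sqrt{\mathcal E}.
$$
For small $\sigma$ this contradicts the boundedness of $\mathbf w$. We may thus assume that $m$ is close to $a_c$, so that $\mathbf J$ has eigenvalues $H(m)/2\pm i\omega_m$ with $\omega_m$ bounded away from zero.

*Step 3: averaging over the phase.* Continue $\mathbf l$ and $\mathbf r$ smoothly in $m$, and write $Z=\mathbf l\mathbf w=|Z|e^{i\varphi}$. Then $\mathbf w=Z\mathbf r+\bar Z\bar{\mathbf r}$, and (12) gives
$$
\dot Z/Z=\tfrac12H(m)+i\omega_m+\mathbf l(\xi\mathbf B_1+\zeta\mathbf B_2)\mathbf r+e^{-2i\varphi}\,\mathbf l(\xi\mathbf B_1+\zeta\mathbf B_2)\bar{\mathbf r}+O(\mathcal E).\tag{13}
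$$
In particular, $\dot\varphi=\omega_m+O(\sqrt{\mathcal E})$. Averaging the derivatives of $e^{4i\varphi}$ and $\zeta e^{-2i\varphi}$, and using (11), gives
$$
\langle e^{4i\varphi}\rangle=O(\sigma),\qquad
\langle\zeta e^{-2i\varphi}\rangle=\hat s_m\langle\xi_0e^{-2i\varphi}\rangle+O(\sigma^2),\qquad
\hat s_m=\frac{W'(m)}{\beta/2+2i\omega_m}.
$$
Put $b_m=\mathbf l(\mathbf B_1+\hat s_m\mathbf B_2)\bar{\mathbf r}$. Since $|Z|$ is bounded above, the real part of (13) has nonpositive average. By Cauchy–Schwarz,
$$
\tfrac12H(m)\le-\operatorname{Re}\big(b_m\langle\xi_0e^{-2i\varphi}\rangle\big)+O(\sigma^2)
\le|b_m|\,\sigma\sqrt{\tfrac12+O(\sigma)}+O(\sigma^2).\tag{14}
$$

At $m=a_c$, we have $\hat s_m=\hat s$ and $W'(a_c)-\frac\beta2\hat s=2i\omega\hat s$. We also have $\mathbf l(\mathbf{EJ}-\mathbf{JE})\bar{\mathbf r}=-2i\omega\,\mathbf l\mathbf E\bar{\mathbf r}$. The terms of $b_{a_c}$ proportional to $\mathbf l\mathbf E\bar{\mathbf r}$ that come from $\tilde\delta$ and the commutator therefore have total coefficient
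$$
\kappa+2i\omega\ell'(a_c)\big(1+(1-2a_c)\hat s\big)=-\tau\hat\delta .
$$
Hence $b_{a_c}=b$ and $b_m=b+O(a_c-m)$.

Finally, convexity gives $H(m)\ge|H'(a_c)|(a_c-m)$. Inequality (14) first yields $a_c-m=O(\sigma)$, and then yields (7).

*Part (b).* Let $\mathbf J$ be the critical matrix. Its trace is zero, so we may normalize $\mathbf l=(J_{11}+i\omega,\,J_{12})$. Then $\mathbf l\mathbf v=(\mathbf J\mathbf v)_1+i\omega h$. Put $c=-\bar b/|b|$, and consider the rule
$$
\delta=\delta_0+\eta^{-2}\operatorname{Re}\big[c\,\hat\delta\,(\dot h+i\omega h)^2\big],\tag{15}
$$
truncated to $[0,\bar\delta]$. By (5), $\dot h$ does not depend on $\delta$ at regular states, so (15) is a well-defined state feedback there. Exchanging the sellers leaves it unchanged.

Write $\mathbf v=\eta\mathbf V$. Near the critical fixed point, the closed loop in $(a,s,\mathbf V)$ is smooth in $\eta$, including at $\eta=0$. At $\eta=0$ it consists of (10), the equation $\dot{\mathbf V}=\mathbf M\mathbf V$, and the feedback. The equilibrium with $\mathbf V=0$ and $a=a^*(\delta_0)$ has two stable eigenvalues and a complex pair with real part $\lambda=H(a^*(\delta_0))/2$. This real part crosses zero transversally at $\delta_0=\delta^*(a_c)$.

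At the crossing, take a center manifold that is even in $Z=\mathbf l\mathbf V$. On it,
$$
\delta-\delta_0=\operatorname{Re}(c\hat\delta Z^2)+O(|Z|^4).
$$
The quadratic terms of $a$ and $s$ are the unique periodic response of the stable linearization of (10) to this input. By the definitions of $\hat s$ and $\hat\delta$,
$$
a-a_c=\operatorname{Re}(cZ^2)+O(|Z|^4),\qquad s-s^*(a_c)=\operatorname{Re}(c\hat sZ^2)+O(|Z|^4).
$$
Since $\mathbf M$ is affine, the reduced equation is
$$
\dot Z=i\omega Z+\mathbf l\operatorname{Re}(c\,\mathbf BZ^2)(Z\mathbf r+\bar Z\bar{\mathbf r})+O(|Z|^5).
$$
It has no quadratic terms, and the coefficient of $Z^2\bar Z$ is $cb/2=-|b|/2$.

We apply the Hopf theorem (Kuznetsov 2004, Chapters 3 and 5). If the crossing is transversal, the remaining eigenvalues are stable, and the resonant cubic coefficient has real part $-L<0$, then for small $\lambda>0$ there is a hyperbolic attracting cycle with squared amplitude $\lambda/L+O(\lambda^2)$. Here $L=|b|/2$. On this cycle, for a suitable frequency $\nu$ and time origin,
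$$
a=a^*(\delta_0)+\frac{2\lambda}{|b|}\cos(2\nu t)+O(\lambda^2).
$$
Consequently,
$$
\sigma=\frac{\sqrt2\,\lambda}{|b|}+O(\lambda^2),\qquad
a_c-m=\frac{2\lambda}{|H'(a_c)|}+O(\lambda^2)=\chi\sigma+O(\sigma^2).
$$
For small $\lambda$ the truncation in (15) is inactive. The hyperbolic cycle persists for small $\eta>0$, with $|x-y|=O(\eta)$, and its mean and standard deviation are continuous in $\eta$. Choosing $\lambda$ and then $\eta$ small proves the claim. ■

**Proof of Theorem 3.** *Part (a).* Prescribe $x=m+\eta\cos\nu t$. The first equation in (9) is linear and stable in $z$. It has a unique periodic solution, smooth in $(m,\eta)$. The second equation defines a schedule, which is admissible for $(m,\eta)$ near $(a_c,0)$.

At $(a_c,0)$, the symmetric multipliers lie inside the unit circle. The disagreement multipliers are $e^{\pm2\pi i\omega/\nu}$, which are not real. Nearby they remain complex conjugates. The plan is therefore exponentially stable if the period average $\Lambda(m,\eta)$ of $\operatorname{Tr}\mathbf J_t$ is negative.

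At $m=a_c$, equation (9) gives
$$
z=\frac{U(a_c)}\beta+\eta\operatorname{Re}(\hat ze^{i\nu t})+O(\eta^2),\qquad
\hat z=\frac{U'(a_c)-i\nu a_c^{1-\theta}}{\beta+i\nu n(a_c)} .
$$
Averaging (2), we obtain
$$
\Lambda(a_c,\eta)=\tfrac14H_\theta''(a_c)\eta^2+\tfrac12G_\theta'(a_c)\operatorname{Re}(i\nu\hat z)\,\eta^2+O(\eta^3)=\tfrac12\Gamma(\nu)\eta^2+O(\eta^3).
$$
This is negative for small $\eta>0$. By continuity, it stays negative when $m$ is slightly below $a_c$.

*Part (b).* We construct a market with a prescribed threshold $a\in(0,\frac12)$. Take $\gamma=0$, $\tau=S=1$, $\epsilon=a/2$, and a positive $k$ slightly below
$$
k_0=\frac{1-2a}{2(1-a)}.
$$
With $p=a^\theta$ and $q=(1-a)^\theta$, put
$$
D=1+\frac{(2+k)p}{q-p},\qquad \delta_c=\tfrac12(1-a)(k_0-k),
$$
and define the payoffs by
$$
P-S=k+\delta_c,\qquad T-R=\delta_c,\qquad T-P=D-\delta_c .
$$
For $k$ close to $k_0$, we have $T>R>P>S$ and $S+T>2P$. Direct substitution gives $A=k$, $\delta^*(a)=\delta_c$, $D(a)=D$ and $H_\theta(a)=0$. So Assumption 1 holds with $a_c=a$ and with $\bar\delta$ slightly above $\delta_c$.

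With $Y=\log((1-a)/a)$, differentiation gives
$$
G_\theta'(a)=\frac{2\theta(\sinh\theta Y-\sinh Y)}{a(1-a)}
$$
and
$$
H_\theta''(a)=2\kappa\theta\big[(1-a)^{\theta-1}+a^{\theta-1}\big]-\theta(\theta-1)(2+k)\frac{pq}{q-p}\cdot\frac{1-2a}{a^2(1-a)^2}.
$$
By continuity, it suffices to check signs at $k=k_0$. There are three cases.

- If $\theta<1$, let $a\to0$. Then $D\to1$, $n(a)\to1$, $a^2G_\theta'(a)\to-\theta$ and $a^2H_\theta''(a)\to0$. Hence $\lim_{\nu\to\infty}\Gamma(\nu)<0$ for small $a$.
- If $1<\theta\le2$, let $a\to0$, so that $k_0\to\frac12$. Then $H_\theta''(a)\to-\infty$ for $\theta<2$, and $H_2''(a)\to-3$.
- If $\theta>2$, let $a\to\frac12$, so that $k_0\to0$. Then $H_\theta''(a)\to2^{3-\theta}(2-\theta)<0$.

In the last two cases, $\lim_{\nu\to0}\Gamma(\nu)=\frac12H_\theta''(a)<0$ for a suitable $a$. All the required inequalities are strict, and $H_\theta$ changes sign at $a_c$. The conclusions therefore persist on a neighborhood in parameter space, which includes an open set with $\gamma>0$. ■
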